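# The Information Cost of Not Overfitting in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical generalization bounds of He and Goldfeld assign to each layer of a deep neural network the Kullback-Leibler (KL) divergence between the train and test distributions of its representation. This work asks whether, at a given test accuracy, one algorithm can minimize both the first and the last of these divergences. For high-dimensional binary Gaussian classification, it cannot. We bound the first-layer divergence from below in terms of the population and empirical risks, for every algorithm, depth and width. The bound is smallest at a strictly positive generalization error and increases strictly as that error is closed. A network with two hidden neurons attains it near its minimizer, and along the whole trade-off under an explicit condition on the dimension. We then consider algorithms whose population risk is within $\epsilon$ of optimal. Moving their empirical risk by $\Delta$ from that of the sample-mean classifier costs $(\Delta+o(1))\log(1/\epsilon)$ nats per sample, both at the first layer and in mutual information. For such algorithms, an upper bound on the mutual information gives a *lower* bound on the generalization error.

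## I. Introduction

Information-theoretic generalization bounds say that an algorithm whose output depends little on its training samples cannot overfit [2]–[4]. He and Goldfeld [1] refined this principle for deep neural networks (DNNs). To layer $l$ they attach the KL divergence $\mathsf D_l$ between the train and test distributions of its internal representation. Each of these controls the generalization error, and
$$\mathsf D_L\le\dots\le\mathsf D_1\le\mathsf D_0,$$
where $\mathsf D_0$ is the individual-sample mutual information of [4].

The chain suggests that a good algorithm should make all of its terms as small as possible. *At a given test accuracy, can the two ends of the hierarchy be minimized together?* We study this question for the Gaussian mixture that serves as the case study of [1], with the dimension proportional to the sample size. The two ends turn out to be in conflict: past a certain point, reducing the generalization error requires more dependence on the training data.

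### A. Main Contributions

We first derive a lower bound $\mathsf J(p,t)$ on $\mathsf D_1$ for all algorithms with population risk $p$ and empirical risk $t$. It has a unique minimizer $t_p<p$, so it increases on $[t_p,p]$ while the least possible $\mathsf D_L$ falls to zero. A $\tanh$ network with two hidden neurons attains both limits simultaneously for $t$ near $t_p$, and wherever an explicit condition on the dimension holds. In these ranges, for $t>t_p$, it is strictly better than every bias-free linear DNN, and no larger network improves on it.

Our second result concerns algorithms within $\epsilon$ of the optimal population risk. The sample-mean classifier is optimal, has bounded $\mathsf D_0$, and has a generalization error $\Delta>0$. We show that this error can be removed with an arbitrarily small loss of accuracy. However, the least values of $\mathsf D_0$ and $\mathsf D_1$ then become $(\Delta+o(1))\log(1/\epsilon)$. Moreover, a fraction $\Delta-o(1)$ of the training set becomes identifiable at a false-positive rate of $\epsilon^{1-o(1)}$.

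### B. Related Works

It is known that accurate learning can require information about the samples [5], [7]. The closest result is due to Feldman, Kornowski and Lyu [6], who determine the least total information for a Gaussian cluster problem up to logarithmic factors. These results place no constraint on the empirical risk. Our subject is the dependence on that risk, with sharp constants and for a divergence that is smaller than the mutual information.

A second line of work shows that fitting the training set can be necessary for accuracy, under long-tailed distributions [9] or for linear predictors in regression [10], [11]. For unrestricted classifiers in our model, changing the empirical risk costs arbitrarily little accuracy, and the cost appears as information. It is also known that closing the train–test gap does not guarantee privacy [12], [13]. We are not aware of an earlier result showing that closing it forces every accurate algorithm to leak more.

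Several ingredients are borrowed. The relation between train and test means in Lemma 6 is a form of the fingerprinting argument [8]. Extracting a subspace from the gradients of a smoothed classifier follows De, Mossel and Neeman [14]. Reversed-wedge classifiers come from statistical physics [15], and prescribing the projections of a sample is studied in projection pursuit [16], [17]. Theorem 5 uses a hashed membership tester as in [18].

### C. Paper Outline

Section II formulates the problem. Section III gives the trade-off between the first and last layers, and Section IV treats nearly optimal algorithms. Section V states what remains open. All proofs are in the appendix.

## II. Preliminaries and Problem Formulation

### A. Notation

Logarithms are natural. We write $\varphi$ and $\mathsf Q$ for the standard Gaussian density and tail function, and $Z$ for a standard Gaussian vector. Mutual information and differential entropy are denoted by $\mathsf I$ and $\mathsf h$. The binary KL divergence is $\mathsf d(t\|p)=t\log\frac tp+(1-t)\log\frac{1-t}{1-p}$. Limits of random variables are in probability, and $o_P(1)$ denotes a term that tends to zero in this sense.

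### B. Supervised Learning Problem

Let $Y\sim\mathrm{Unif}\{\pm1\}$ and $X=YV$, where $V\sim\mathcal N(\mu,\mathbf I_d)$ is independent of $Y$. The unknown mean $\mu$ is uniform on the sphere $\|\mu\|^2=\lambda$. Given $\mu$, the dataset $D_n$ consists of $n$ i.i.d. pairs $(X_i,Y_i)$. Put $V_i=Y_iX_i$ and $\bar V=\frac1n\sum_iV_i$. We let $n\to\infty$ with $\lambda>0$ fixed and
$$d/n\to\alpha\in(0,\infty),\qquad \kappa:=\alpha/\lambda .$$

An algorithm $P_{\mathbf W|D_n}$ selects the parameters of a network with representations $T_0=X,T_1,\dots,T_L=f_{\mathbf W}(X)\in\{\pm1\}$. The first layer is $T_1=\phi_1(\mathbf W_1X+b_1)$, with $\mathbf W_1\ne0$ and $\phi_1$ injective. Later layers are arbitrary measurable maps, and the depth and widths may depend on $n$. For a non-injective activation, our results apply with $T_1$ replaced by the pre-activations. The lower bounds on $\mathsf D_0$ hold for every classifier, since one can prepend an identity layer.

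Let $\mathcal L_{\mathsf P}$ and $\mathcal L_{\mathsf E}$ be the population and empirical risks under the 0–1 loss, and let $\mathsf{gen}=\mathbb E[\mathcal L_{\mathsf P}-\mathcal L_{\mathsf E}]$. Writing $T_{l,i}$ for the representation of $X_i$, define
$$\mathsf D_l:=\frac1n\sum_{i=1}^n\mathsf D_{\mathsf{KL}}\big(P_{T_{l,i},Y_i|\mathbf W,\mu}\,\big\|\,P_{T_l,Y|\mathbf W,\mu}\,\big|\,P_{\mathbf W,\mu}\big).$$
By the chain rule, for fixed $\mu$ the $i$th term is the quantity under the square root in the bound $\mathsf{UB}(l)$ of [1, Theorem 1]. For permutation-invariant algorithms, $\mathsf D_l=2\,\mathbb E_\mu[\mathsf{UB}(l)^2]$. Also,
$$\mathsf D_0=\frac1n\sum_{i=1}^n\mathsf I(X_i,Y_i;\mathbf W|\mu)\le\frac1n\mathsf I(D_n;\mathbf W|\mu).$$

A sequence of algorithms *operates at* $(p,t)$ if $\mathcal L_{\mathsf P}\to p$ and $\mathcal L_{\mathsf E}\to t$. Data processing then gives
$$\liminf_n\mathsf D_L\ge\mathsf d(t\|p).\tag{1}$$
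For $l=0,1$, let $\mathsf D_l^\star(p,t)$ be the infimum of $\liminf_n\mathsf D_l$ over all networks and algorithms that operate at $(p,t)$. Finally, set
$$m_*=\sqrt{\lambda/(1+\kappa)},\qquad p_*=\mathsf Q(m_*),\qquad t_*=\mathsf Q((1+\kappa)m_*).$$

**Example 1 (Sample mean).** The case study of [1] classifies along $\hat v=\bar V/\|\bar V\|$. Since $\bar V\sim\mathcal N(\mu,\mathbf I_d/n)$, we have $\|\bar V\|\to(1+\kappa)m_*$ and $\langle\hat v,\mu\rangle\to m_*$. The residuals $V_i-\bar V$ are independent of $\bar V$, so the empirical law of the $\langle\hat v,V_i\rangle$ tends to $\mathcal N((1+\kappa)m_*,1)$. This algorithm therefore operates at $(p_*,t_*)$. With $\mathbf W=\bar V$, it has $\mathsf D_0=\frac d2\log\frac n{n-1}\to\frac\alpha2$. Every algorithm has $\mathcal L_{\mathsf P}\ge p_*-o_P(1)$ (Appendix A), so $p_*$ is the optimal risk.

## III. Trade-off Between the First and Last Layers

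### A. First-Layer Lower Bound

For $\tau\in(0,\infty]$, the *reversed wedge* maps a score $s$ to $\mathrm{sgn}(s)\,\mathrm{sgn}(\tau-|s|)$. It errs when the label times the score lies in $\mathcal E_\tau=(-\tau,0)\cup(\tau,\infty)$. Under $\mathcal N(x,1)$, this set has probability
$$R_\tau(x)=\mathsf Q(x)+\mathsf Q(\tau-x)-\mathsf Q(\tau+x).$$
Fix $p\in(0,\frac12)$, and let $m_p=\mathsf Q^{-1}(p)$ and $t_p=\mathsf Q((1+\kappa)m_p)<p$. For each $m\ge m_p$, there is a unique $\tau(m)$ with $R_{\tau(m)}(m)=p$. It is continuous in $m$, and $\tau(m_p)=\infty$. For $t\in(0,1)$, define
$$F(m,t):=\max_{a\in\mathbb R}\Big\{a\kappa m-\frac{a^2}2+\mathsf d\big(t\,\big\|\,R_{\tau(m)}(m+a)\big)\Big\},\qquad \mathsf J(p,t):=\min_{m\ge m_p}F(m,t).\tag{2}$$
At $t\in\{0,1\}$, define $\mathsf J$ by its limits.

**Theorem 1 (First-layer lower bound).** *Let $p\in(0,\frac12)$ and $t\in[0,1]$. Every algorithm that operates at $(p,t)$ satisfies*
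$$\liminf_n\mathsf D_1\ge\mathsf J(p,t).$$
*If $t\in(0,1)$ and $f_{\mathbf W}$ is always a homogeneous halfspace, then $\liminf_n\mathsf D_1\ge F(m_p,t)$.*

The proof, in Appendix A, shows that the risk of an arbitrary classifier is nearly determined by a single direction in the row space of $\mathbf W_1$. Along that direction, the training mean is asymptotically $1+\kappa$ times the population mean. We then apply the Donsker-Varadhan formula jointly to this projection and the loss.

**Proposition 2 (Shape of the bound).** *Fix $p\in(0,\frac12)$.*

1. *$\mathsf J(p,\cdot)$ is strictly decreasing on $(0,t_p]$ and strictly increasing on $[t_p,1)$, with $\mathsf J(p,t_p)=\kappa^2m_p^2/2$.*
2. *$\mathsf J(p,t)\ge\mathsf d(t\|p)$. For $t\in(0,p]$, equality holds if and only if $p-t\ge\kappa m_p\,p(1-p)/\varphi(m_p)$.*
3. *For $t\in(t_p,1)$, $\mathsf J(p,t)<F(m_p,t)$.*

The proof is in Appendix B. Thus Theorem 1 strengthens the usual inequality $\liminf_n\mathsf D_1\ge\mathsf d(t\|p)$, and on $[t_p,p]$ the two bounds move in opposite directions.

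### B. Attaining the Bound

Since $\tanh 2s=2\tanh s/(1+\tanh^2s)$, the reversed wedge along a vector $U$ is a network with two hidden neurons:
$$f_{\mathbf W}(x)=\mathrm{sgn}\Big(\tanh(2\langle U,x\rangle)-\frac{2}{1+\tanh^2\tau}\tanh\langle U,x\rangle\Big).\tag{3}$$

**Theorem 3 (Attainability).** *Let $p\in(0,\frac12)$ and $t\in(0,1)$. Suppose that one of the following holds:*

1. *$p>p_*$, and $t$ lies in a neighborhood of $t_p$ that depends only on $(\alpha,\lambda,p)$;*
2. *$\alpha>2+2\sqrt{\mathsf J(p,t)}+2(1+1/\kappa)\,\mathsf J(p,t)$.*

*Then some algorithm for the network (3) operates at $(p,t)$ with*
$$\mathsf D_1\to\mathsf J(p,t),\qquad\mathsf D_L\to\mathsf d(t\|p).$$
*Hence $\mathsf D_1^\star(p,t)=\mathsf J(p,t)$. Moreover, $\mathsf D_0^\star(p,t)=\mathsf J(p,t)+O(1/\alpha)$ as $\alpha\to\infty$ with $\kappa,p,t$ fixed.*

The algorithm, analyzed in Appendix C, interpolates random target scores and adds Gaussian noise in the null space of the constraints. It is permutation invariant and performs equally well for every $\mu$ on the sphere.

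These results answer our question for every $\alpha$, $\lambda$ and $p\in(p_*,\frac12)$. At population risk $p$, the least first-layer divergence is $\kappa^2m_p^2/2$, and it is attained only at $t=t_p$. By (1), every minimizer has $\liminf_n\mathsf D_L\ge\mathsf d(t_p\|p)>0$. If condition 2 holds at $t=p$, the Pareto frontier of $(\mathsf D_1,\mathsf D_L)$ is exactly
$$\big\{\big(\mathsf J(p,t),\,\mathsf d(t\|p)\big):t_p\le t\le p\big\}.$$

### C. Case Study: The Benefit of One Hidden Layer

By Proposition 2, halfspaces do not attain $\mathsf J$ when $t>t_p$. Very large scores are much more common among training samples than among test samples. Reversing the prediction there raises the empirical risk at little cost in population risk, and a linear DNN cannot do this.

**Example 2 (Numerical evaluation).** Take $\alpha=\lambda=6$ and $p=\mathsf Q(1)\approx0.159$. Evaluating (2) gives the rounded values below, for which condition 2 holds.

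| Algorithm | Empirical risk | $\mathsf D_1$ | $\mathsf D_L$ |
|---|---|---|---|
| Minimizer of $\mathsf D_1$ | 0.023 | 0.50 | 0.10 |
| Best network with $\mathsf D_L\to0$ | 0.159 | 0.55 | 0 |
| Any homogeneous halfspace with $\mathsf D_L\to0$ | 0.159 | at least 0.75 | 0 |

## IV. Generalization Lower Bound Near the Optimal Risk

The function $\mathsf J(p,p)$ stays bounded as $p\downarrow p_*$. The true cost of closing the generalization gap does not.

### A. Small Information Forces Overfitting

**Theorem 4 (Two-sided generalization bound).** *There are $C,\epsilon_0>0$, depending only on $(\alpha,\lambda)$, with the following property. If $0<\epsilon<\epsilon_0$ and $\mathcal L_{\mathsf P}\le p_*+\epsilon+o_P(1)$, then for all large $n$,*
$$\max\Big\{\mathbb E|\mathcal L_{\mathsf E}-t_*|,\ \big|\mathsf{gen}-(p_*-t_*)\big|\Big\}\le\frac{\mathsf D_1+C\sqrt{\log(1/\epsilon)}}{\log(1/\epsilon)}.$$

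The usual bounds confine $\mathsf{gen}$ to an interval around zero, whereas this interval is centered at $p_*-t_*>0$. In particular, every algorithm with $\mathcal L_{\mathsf P}\to p_*$ and bounded mutual information per sample has $\mathsf{gen}\to p_*-t_*$.

The proof, in Appendix D, recovers an approximation of $\hat v$ from the test behavior of the classifier. It then examines the inputs on which the classifier disagrees with the recovered halfspace.

### B. The Sharp Cost

**Theorem 5 (Logarithmic cost).** *For $l=0,1$, as $\epsilon\downarrow0$,*
$$\mathsf D_l^\star(p_*+\epsilon,t)=|t-t_*|\log\frac1\epsilon+O\Big(\sqrt{\log\tfrac1\epsilon}\Big),$$
*uniformly for $t$ in compact subsets of $(0,1)\setminus\{t_*\}$. The upper bound is achieved with $\mathsf D_L\to\mathsf d(t\|p_*+\epsilon)$.*

The construction is in Appendix E. Taking $t=p_*+\epsilon$ shows that a vanishing last-layer divergence costs $(p_*-t_*+o(1))\log(1/\epsilon)$ nats per sample. Example 1 reaches the risk $p_*$ with only $\alpha/2$ nats.

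**Remark 1 (Membership inference).** Suppose that an algorithm operates at $(p_*+\epsilon,p_*+\epsilon)$. Appendix D gives a set, determined by $(\mathbf W,\mu)$, with population mass at most $\epsilon^{1-o(1)}$ that contains a fraction at least $p_*-t_*-o(1)$ of the training inputs.

No such set exists in Example 1. There, $V_i$ given $(\bar V,\mu)$ has law $\mathcal N(\bar V,(1-\frac1n)\mathbf I_d)$, which is within $o(1)$ of $\mathcal N(\bar V,\mathbf I_d)$ in total variation, and $\|\bar V-\mu\|\to\sqrt\alpha$. By the Neyman-Pearson lemma, a set of population mass $\delta$ contains an expected fraction at most $\mathsf Q(\mathsf Q^{-1}(\delta)-\sqrt\alpha)+o(1)$ of the training inputs.

## V. Concluding Remarks

For high-dimensional Gaussian classification, the ends of the hierarchy in [1] are competing objectives. We determined their trade-off exactly in the ranges of Theorem 3, and to leading order near the optimal risk.

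We have not determined $\mathsf D_1^\star$ between these regimes. We expect it to depend on which empirical laws of projections are feasible, as studied in [17]. Our lower bounds also use the rotation invariance of the prior, so structured means may behave differently. Finally, for ReLU networks the results concern the first pre-activations, and the limits after the nonlinearity remain open.

## Appendix

### A. Proof of Theorem 1

Let $\mathcal R$ be the set of measurable $r:\mathbb R\to[0,1]$ with $r(s)+r(-s)=1$ a.e., and put $R_r(x)=\int r(s)\varphi(s-x)\,ds$. Then
$$R_r(x)=\mathsf Q(x)+\int_0^\infty r\,\psi_x,\qquad\psi_x(s):=\varphi(s-x)-\varphi(s+x)=2\varphi(s)e^{-x^2/2}\sinh(sx).\tag{4}$$
For a trained network, let
$$\bar\ell(v)=\tfrac12\mathbb 1\{f_{\mathbf W}(v)=-1\}+\tfrac12\mathbb 1\{f_{\mathbf W}(-v)=1\},\qquad\rho(\nu)=\mathbb E_Z[\bar\ell(\nu+Z)].$$
Here $\bar\ell(v)$ is the expected loss given $V=v$. Thus $\bar\ell(v)+\bar\ell(-v)=1$ and $\mathcal L_{\mathsf P}=\rho(\mu)$.

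**Lemma 6 (Reduction to one direction).** *Fix $k\in\mathbb N$. There is a unit vector $u=u(\mathbf W,\mu)$ in the row space of $\mathbf W_1$ such that $m:=\langle u,\mu\rangle\ge0$, the function $r(s):=\mathbb E_Z[\bar\ell(su+(\mathbf I-uu^\intercal)Z)]$ lies in $\mathcal R$, and*
$$|\rho(\mu+au)-R_r(m+a)|\le\omega_k(a):=\sqrt{\lambda/k}\;e^{(\sqrt\lambda+|a|)^2}\quad\text{for all }a\in\mathbb R,\tag{5}$$
$$\mathbb E\big|\langle u,\bar V\rangle-(1+\kappa)m\big|\to0.\tag{6}$$

*Proof.* Let $g(x)=\mathbb E_Z[\bar\ell(x+Z/\sqrt2)]$. Its gradient is $\sqrt2\,\mathbb E_Z[Z(\bar\ell(x+Z/\sqrt2)-\frac12)]$, which has norm at most $1$. The gradient lies in the row space of $\mathbf W_1$, because $g$ is constant along $\ker\mathbf W_1$. Hence
$$\mathbf\Sigma=\mathbb E_Z\big[\nabla g(Z/\sqrt2)\nabla g(Z/\sqrt2)^\intercal\big]$$
has trace at most $1$ and range in that row space. Let $\Pi$ project onto its leading $\min(k,\operatorname{rank}\mathbf W_1)$ eigenvectors in the row space, chosen measurably. Then $\Pi$ depends only on $\mathbf W$, and $\xi^\intercal\mathbf\Sigma\xi\le\|\xi\|^2/k$ whenever $\Pi\xi=0$.

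We have $\rho(\nu)=\mathbb E_Z[g(\nu+Z/\sqrt2)]$. The likelihood ratio of $\mathcal N(\nu,\mathbf I/2)$ to $\mathcal N(0,\mathbf I/2)$ has second moment $e^{2\|\nu\|^2}$. By Cauchy-Schwarz,
$$|\langle\xi,\nabla\rho(\nu)\rangle|\le e^{\|\nu\|^2}\|\xi\|/\sqrt k\qquad\text{if }\Pi\xi=0.$$
Given $(D_n,\mathbf W)$, the mean $\mu$ has density proportional to $e^{n\langle\mu,\bar V\rangle}$ on the sphere. So $\Pi\mu\ne0$ a.s., and we set $u=\Pi\mu/\|\Pi\mu\|$. Then $\Pi\mu=mu$, $r\in\mathcal R$ and $\rho(xu)=R_r(x)$. Integrating the gradient bound from $(m+a)u$ to $\mu+au$ gives (5).

Write $\mu=c_n\bar V+\mu^\perp$ with $\mu^\perp\perp\bar V$. Then $c_n=\langle\mu,\bar V\rangle/\|\bar V\|^2\to1/(1+\kappa)$. The posterior is invariant under rotations that fix $\bar V$, so $\mathbb E\|\Pi\mu^\perp\|^2\le k\lambda/(d-1)$. Therefore $\|\Pi(\bar V-(1+\kappa)\mu)\|\to0$. This variable is bounded in $L^2$, so it also tends to zero in $L^1$, which gives (6). ∎

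Since $\|\bar V\|\to(1+\kappa)m_*$, (6) implies
$$m\le m_*+o_P(1).\tag{7}$$
By (4) and (5), $\mathcal L_{\mathsf P}\ge\mathsf Q(m)-\omega_k(0)$. As $k$ is arbitrary, $\mathcal L_{\mathsf P}\ge p_*-o_P(1)$.

**The scalar problem.** Define
$$\Phi_{a,b}(m,r)=a\kappa m+bt-\frac{a^2}2-\log\big(1+(e^b-1)R_r(m+a)\big).$$
Let $t\in(0,1)$, $m\ge m_p$ and $r_m=\mathbb 1_{\mathcal E_{\tau(m)}}\in\mathcal R$. Maximizing over $b$ first shows that $F(m,t)=\max_{a,b}\Phi_{a,b}(m,r_m)$. With $S\sim\mathcal N(m,1)$,
$$\Phi_{a,b}(m,r_m)=a\kappa m+bt-\log\mathbb E\,e^{a(S-m)+br_m(S)}.$$
The convex hull of the support of $(S-m,r_m(S))$ has interior $\mathbb R\times(0,1)$. This function of $(a,b)$ is therefore strictly concave and tends to $-\infty$ at infinity. Its unique maximizer $(a_m,b_m)$ is continuous in $m$.

Let $P_m$ have density proportional to $\varphi(s-m-a_m)e^{b_mr_m(s)}$. The first-order conditions say that $P_m$ has mean $(1+\kappa)m$ and that $P_m(\mathcal E_{\tau(m)})=t$. Consequently,
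$$F(m,t)=\mathsf D_{\mathsf{KL}}\big(P_m\|\mathcal N(m,1)\big)=\frac{\kappa^2m^2}2+\mathsf D_{\mathsf{KL}}\big(P_m\|\mathcal N((1+\kappa)m,1)\big).\tag{8}$$
In particular, the minimum in (2) is attained.

**Lemma 7 (Reversed wedges are extremal).** *If $m\ge0$, $r\in\mathcal R$ and $R_r(m)=p$, then $G:=\sup_{a,b}\Phi_{a,b}(m,r)\ge\mathsf J(p,t)$.*

*Proof.* By (4), $m\ge m_p$. For $a>0$,
$$\mathsf Q(m_p+a)\le R_r(m+a)\le R_{r_m}(m+a).\tag{9}$$
The first inequality is the Neyman-Pearson lemma for $\mathcal N(m,1)$ and $\mathcal N(m+a,1)$. The second is the same lemma for the densities $\psi_m$ and $\psi_{m+a}$ on $(0,\infty)$, whose ratio is increasing.

Let $t\in(0,1)$. Restricting to $a=0$ gives $G\ge\mathsf d(t\|p)$, and restricting to $b=0$ gives $G\ge\kappa^2m^2/2$. If $a_{m'}=0$ for some $m'\ge m_p$, then $F(m',t)=\mathsf d(t\|p)\le G$. If $b_{m'}=0$ for some $m'\in[m_p,m]$, then $F(m',t)=\kappa^2m'^2/2\le G$.

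Assume that neither occurs. At $m'$, the expression in braces in (2) is concave in $a$, being a partial maximum of a concave function. It equals $\mathsf d(t\|p)$ at $a=0$ and is at least $\kappa^2m'^2/2$ at $a=\kappa m'$. So $a_{m'}>0$ for large $m'$, and by continuity for all $m'\ge m_p$. Also, $b_{m'}$ has constant sign on $[m_p,m]$.

- If the sign is positive, take $(a,b)=(a_m,b_m)$. The upper bound in (9) gives $G\ge F(m,t)$.
- If the sign is negative, take $(a,b)=(a_{m_p},b_{m_p})$. The lower bound in (9), together with $a\kappa m\ge a\kappa m_p$, gives $G\ge F(m_p,t)$.

Finally, $G$ is convex in $t\in[0,1]$ and takes its minimum $\kappa^2m^2/2$ at the interior point $R_r((1+\kappa)m)$. Its value at an endpoint is thus at least its value at nearby points, which covers $t\in\{0,1\}$. ∎

**Completion of the proof.** Give $\mathcal R$ the weak-* topology of $L^\infty$. Then $[0,\sqrt\lambda]\times\mathcal R$ is compact, and each map $(m,r)\mapsto R_r(m+a)$ is continuous. Fix $\eta>0$. By Lemma 7, this space is covered by the open sets $\{\Phi_{a,b}>\mathsf J(p,t)-\eta\}$, for $(a,b)\in\mathbb R^2$, and $\{|R_r(m)-p|>\zeta\}$, for $\zeta>0$. Hence there are a finite set $\mathcal F\ni(0,0)$ and a $\zeta>0$ such that
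$$|R_r(m)-p|\le\zeta\quad\Longrightarrow\quad\max_{(a,b)\in\mathcal F}\Phi_{a,b}(m,r)>\mathsf J(p,t)-\eta.$$

Apply Lemma 6 with $k$ so large that $\omega_k(0)<\zeta/2$ and $e^{|b|}\omega_k(a)<\eta$ on $\mathcal F$. Let $(a,b)\in\mathcal F$ be the maximizer for the resulting $(m,r)$. It is a function of $(\mathbf W,\mu)$.

Given $(\mathbf W,\mu)$, both $Y\langle u,X\rangle$ and the loss $\ell$ are functions of $(T_1,Y)$, since $\phi_1$ is injective. For a test sample, a Gaussian shift gives
$$\mathbb E\big[e^{a(Y\langle u,X\rangle-m)+b\ell}\,\big|\,\mathbf W,\mu\big]=e^{a^2/2}\big(1+(e^b-1)\rho(\mu+au)\big).$$
Applying the Donsker-Varadhan inequality to each training sample and averaging yields
$$\mathsf D_1\ge\mathbb E\Big[a(\langle u,\bar V\rangle-m)+b\mathcal L_{\mathsf E}-\frac{a^2}2-\log\big(1+(e^b-1)\rho(\mu+au)\big)\Big].\tag{10}$$
The map $x\mapsto\log(1+(e^b-1)x)$ is $e^{|b|}$-Lipschitz on $[0,1]$. By (5) and (6), the right side of (10) is at least $\mathbb E[\Phi_{a,b}(m,r)]-\eta-o(1)$. The variable $\Phi_{a,b}(m,r)$ is nonnegative, and it exceeds $\mathsf J(p,t)-\eta$ with probability tending to one. Letting $\eta\downarrow0$ proves the first claim.

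For a halfspace, let $u$ be its unit normal and $m=\langle u,\mu\rangle$. Then $\rho(\mu+au)=\mathsf Q(m+a)$, so $m\to m_p$. The proof of (6) applies with $\Pi=uu^\intercal$. Using $(a_{m_p},b_{m_p})$ in (10) gives the second claim. ∎

### B. Proof of Proposition 2

*Part 1.* By (8), the convex function $F(m,\cdot)$ attains its minimum $\kappa^2m^2/2$ only at $\bar t(m):=R_{\tau(m)}((1+\kappa)m)$. The map $\bar t$ is continuous with $\bar t(m_p)=t_p$, so $\mathsf J(p,t_p)=\kappa^2m_p^2/2$.

Let $t_p\le t'<t$, and let $m$ be optimal for $t$. If $\bar t(m)\le t'$, convexity gives $F(m,t')<F(m,t)$. Otherwise $t'=\bar t(m')$ for some $m'\in[m_p,m)$, and $F(m',t')=\kappa^2m'^2/2<F(m,t)$. In both cases $\mathsf J(p,t')<\mathsf J(p,t)$. The case $t<t'\le t_p$ is symmetric.

*Part 2.* Taking $a=0$ in (2) gives $F(m,t)\ge\mathsf d(t\|p)$. By concavity, equality holds exactly when the derivative in $a$ at zero,
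$$\kappa m+\frac{p-t}{p(1-p)}R'_{\tau(m)}(m),$$
vanishes. By (9), $R'_{\tau(m)}(m)\ge-\varphi(m_p)$, with equality at $m=m_p$. For $t\le p$, the displayed continuous function of $m$ is therefore smallest at $m_p$ and tends to infinity. It has a zero if and only if it is nonpositive at $m_p$, which is the stated condition.

*Part 3.* The number $b_{m_p}$ is a subgradient of $F(m_p,\cdot)$ at $t>t_p$, so it is positive. If $a_{m_p}\le0$, the likelihood ratio of $P_{m_p}$ to $\mathcal N(m_p,1)$ would be nonincreasing. Then $P_{m_p}$ would have mean at most $m_p$, which is false. So $a_{m_p}>0$ as well.

Let $m\downarrow m_p$, and write $(a,b)=(a_m,b_m)$ and $B(x)=\int_{\tau(m)}^\infty\psi_x$. By (4), $\mathsf Q(m_p)-\mathsf Q(m)=B(m)$, so $m-m_p=O(B(m))$. Also $R_{r_m}(m+a)=\mathsf Q(m+a)+B(m+a)$. Since $b$ tends to a positive limit, there are constants $c,C>0$ with
$$F(m,t)-F(m_p,t)\le\Phi_{a,b}(m,r_m)-\Phi_{a,b}(m_p,r_{m_p})\le CB(m)-cB(m+a).$$
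Now $\tau(m)\to\infty$ and $a$ tends to a positive limit, so
$$\frac{B(m+a)}{B(m)}\ge\frac{\psi_{m+a}(\tau(m))}{\psi_m(\tau(m))}\to\infty.$$
Hence $F(m,t)<F(m_p,t)$ for $m$ slightly above $m_p$. ∎

### C. Proof of Theorem 3

Let $m$ attain the minimum in (2). Put $P=P_m$, $\tau=\tau(m)$, $x_0=m+a_m$ and $\sigma^2=\mathrm{Var}(P)$. The density $\Lambda=dP/d\mathcal N(x_0,1)$ equals $t/R_\tau(x_0)$ on $\mathcal E_\tau$ and $(1-t)/(1-R_\tau(x_0))$ elsewhere.

**Step 1: A sufficient condition.** We claim that there is a $\theta\in(1-\min\Lambda,1]$ with
$$\kappa(1+\kappa)m^2+\sigma^2-1+2\theta<\alpha.\tag{11}$$
Let $\delta=\mathsf J(p,t)-\kappa^2m^2/2$. By (8) and the maximum-entropy property of the Gaussian, $\sigma^2-1-\log\sigma^2\le2\delta$. Hence $\sigma^2-1\le2\sqrt\delta+2\delta$. Since $\kappa(1+\kappa)m^2=2(1+1/\kappa)(\mathsf J(p,t)-\delta)$, condition 2 gives (11) with $\theta=1$.

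For condition 1, let $t\to t_p$. Then $\mathsf J(p,t)\le F(m_p,t)\to\kappa^2m_p^2/2$, so $m\to m_p$, $\delta\to0$ and $\tau\to\infty$. By Pinsker's inequality, $P\to\mathcal N((1+\kappa)m_p,1)$ in total variation. On $(0,1)$, $P$ is eventually proportional to $\mathcal N(x_0,1)$, whose conditional mean on that interval is strictly increasing in $x_0$. Thus $x_0\to(1+\kappa)m_p$, and so $\min\Lambda\to1$. Because $\kappa(1+\kappa)m_p^2<\kappa(1+\kappa)m_*^2=\alpha$, a small $\theta$ satisfies (11).

**Step 2: The algorithm.** Write $P=(1-\theta)\mathcal N(x_0,1)+\theta P'$, where $P'$ is a probability measure by the choice of $\theta$. Put
$$v=\sigma^2-(1-\theta)\ge0,\qquad A=\kappa(1+\kappa)m^2+v.$$
Then (11) reads $A<\alpha-\theta$. Define $\beta>0$ by $\beta^2(1-\theta/\alpha)=1-A/(\alpha-\theta)$.

Permute the samples uniformly at random, and let $k=\lfloor\theta n\rfloor$ and $n'=n-k$. Let $\mathbf M$ have rows $V_1,\dots,V_k$, and let $\mathbf s$ have i.i.d. entries $s_1,\dots,s_k\sim P'$, independent of the data. If $\theta<1$, append the row $\sum_{i>k}V_i/\sqrt{n'}$ to $\mathbf M$ and the entry $\sqrt{n'}x_0$ to $\mathbf s$. Let $N$ be the number of rows, so $N<d$ for large $n$. With $\Pi_0$ the projection onto $\ker\mathbf M$ and $Z$ independent, output the network (3) with
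$$U=\mathbf M^\dagger\mathbf s+\beta d^{-1/2}\Pi_0Z.$$
The algorithm is rotation equivariant, so we may fix $\mu=\sqrt\lambda e_1$.

**Step 3: The risks.** Let $\mathbf y$ be the first column of $\mathbf M$. Then $\mathbf M\mathbf M^\intercal=\mathbf y\mathbf y^\intercal+\mathbf K$, where $\mathbf K$ is a standard Wishart matrix with $d-1$ degrees of freedom, independent of $(\mathbf y,\mathbf s)$. For fixed $\mathbf x\neq0$, we have $\|\mathbf x\|^2/(\mathbf x^\intercal\mathbf K^{-1}\mathbf x)\sim\chi^2_{d-N}$.

Write $q_{ys}=\mathbf y^\intercal\mathbf K^{-1}\mathbf s$, and similarly $q_{yy}$ and $q_{ss}$. Polarization and the law of large numbers give
$$(\alpha-\theta)(q_{yy},q_{ys},q_{ss})\to\big(\lambda+\theta,\ \sqrt\lambda(1+\kappa)m,\ (1+\kappa)^2m^2+v\big).$$
By the Sherman-Morrison formula, $\|\Pi_0e_1\|^2=1/(1+q_{yy})$ and
$$\langle\mathbf M^\dagger\mathbf s,\mu\rangle=\frac{\sqrt\lambda\,q_{ys}}{1+q_{yy}}\to m,\qquad\|\mathbf M^\dagger\mathbf s\|^2=q_{ss}-\frac{q_{ys}^2}{1+q_{yy}}\to\frac A{\alpha-\theta}.$$
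Hence $\langle U,\mu\rangle\to m$ and $\|U\|\to1$. Moreover, $\beta^2\|\Pi_0Z\|^2/d\le\|U\|^2\le q_{ss}+\beta^2\|Z\|^2/d$. By the $\chi^2$ representations, every fixed moment of $q_{yy}$, $\|U\|$ and $1/\|U\|$ is bounded for large $n$.

The test score $\langle U,V\rangle$ has conditional law $Q_U=\mathcal N(\langle U,\mu\rangle,\|U\|^2)$. So $\mathcal L_{\mathsf P}\to R_\tau(m)=p$.

The training scores $\langle U,V_i\rangle$ equal $s_i$ for $i\le k$. For $i>k$, the residuals of the $V_i$ about their own average are independent of $U$. Given $U$, these scores are therefore distributed as $x_0+\|U\|(\xi_i-\bar\xi)$, with $\xi_i$ i.i.d. standard Gaussian and $\bar\xi$ their average. The empirical law of all scores tends to $P$, so $\mathcal L_{\mathsf E}\to P(\mathcal E_\tau)=t$.

**Step 4: The first layer.** Given $\mathbf s$, the law of $U$ is invariant under rotations that fix $e_1$. With $\Xi=(\langle U,e_1\rangle,\|U\|^2)$, it follows that
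$$\mathsf I(\mathbf s;U)=\mathsf I(\mathbf s;\Xi)\le\mathsf h(\Xi)-\mathsf h(\Xi|\mathbf s,\mathbf M).$$
The moment bounds show that $\mathsf h(\Xi)$ is bounded above. Given $(\mathbf s,\mathbf M)$, the pair $\Xi$ is a translate of
$$\Big(\beta d^{-1/2}\|\Pi_0e_1\|\,\xi,\ \ \beta^2d^{-1}(\xi^2+\chi^2_{d-N-1})\Big),$$
where the standard Gaussian $\xi$ and the $\chi^2$ variable are independent. Since $\mathbb E\log(1+q_{yy})=O(1)$, we get $\mathsf h(\Xi|\mathbf s,\mathbf M)\ge-O(\log d)$. The $s_i$ are i.i.d. and enter symmetrically, so $\mathsf I(s_1;U)\le\mathsf I(\mathbf s;U)/k\to0$.

Consider a fixed sample of the unpermuted dataset, with score $S$. Its position after permutation is independent of $U$. With $\theta_n=k/n$, the law of $S$ given $U$ is
$$P_U=\theta_nP_{s_1|U}+(1-\theta_n)\,\mathcal N\big(x_0,(1-1/n')\|U\|^2\big),$$
where the second term is absent if $\theta=1$. The label is uniform and independent of $(U,S)$, and $(T_1,Y)$ is in bijection with $(S,Y)$. Setting $\tilde P_n=\theta_nP'+(1-\theta_n)\mathcal N(x_0,1)$, we obtain
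$$\mathsf D_1=\mathbb E\,\mathsf D_{\mathsf{KL}}(P_U\|Q_U)=\mathbb E\,\mathsf D_{\mathsf{KL}}(P_U\|\tilde P_n)+\mathbb E\log\frac{d\tilde P_n}{dQ_U}(S).$$

The first term tends to zero by convexity, $\mathsf I(s_1;U)\to0$ and Step 3. In particular, the law of $S$ tends to $P$ in total variation. The integrand of the second term is
$$\log\Lambda_n(S)-\tfrac12(S-x_0)^2+\log\|U\|+\frac{(S-\langle U,\mu\rangle)^2}{2\|U\|^2},$$
where $\Lambda_n=d\tilde P_n/d\mathcal N(x_0,1)\to\Lambda$ uniformly. The integrand is bounded in $L^2$, so we may pass to the limit. By (8), $\mathsf D_1\to\mathsf D_{\mathsf{KL}}(P\|\mathcal N(m,1))=\mathsf J(p,t)$.

**Step 5: The last layer.** The algorithm is permutation invariant, uses only the $V_i$, and outputs a classifier that is odd almost everywhere. So each label is independent of the pair formed by $\mathbf W$ and its loss, and
$$\mathsf D_L=\mathbb E\,\mathsf d\big(\mathbb E[\mathcal L_{\mathsf E}|\mathbf W,\mu]\,\big\|\,\mathcal L_{\mathsf P}\big).\tag{12}$$
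Every classifier has $\mathsf Q(\sqrt\lambda)\le\mathcal L_{\mathsf P}\le1-\mathsf Q(\sqrt\lambda)$. Bounded convergence gives $\mathsf D_L\to\mathsf d(t\|p)$.

**Step 6: The mutual information.** For large $\alpha$, take $\theta=1$. Since $\mathbb E\|U-m\mu/\lambda\|^2\to1-m^2/\lambda$,
$$\mathsf h(U)\le\frac d2\log\frac{2\pi e\,(1-m^2/\lambda+o(1))}d.$$
Splitting $U$ along the row space and the kernel of $\mathbf M$ gives
$$\mathsf h(U|D_n)=n\mathsf h(P)-\frac12\mathbb E\log\det\mathbf M\mathbf M^\intercal+\frac{d-n}2\log\frac{2\pi e\beta^2}d.$$
By the Hadamard and Jensen inequalities, $\mathbb E\log\det\mathbf M\mathbf M^\intercal\le n\log(d+\lambda)$. Therefore
$$\limsup_n\mathsf D_0\le\frac\alpha2\log\Big(1-\frac{\kappa m^2}\alpha\Big)-\frac{\alpha-1}2\log\beta^2+\frac12\log(2\pi e)-\mathsf h(P).$$
Here $\beta^2=\frac\alpha{\alpha-1}\big(1-\frac A{\alpha-1}\big)$ and $A=\kappa(1+\kappa)m^2+\sigma^2$. The right side equals
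$$\tfrac12(\kappa^2m^2+\sigma^2+\log2\pi)-\mathsf h(P)+O(1/\alpha)=\mathsf J(p,t)+O(1/\alpha).$$
Theorem 1 gives the matching lower bound. ∎

### D. Proof of Theorem 4

Below, $C$ depends only on $(\alpha,\lambda)$ and may change between occurrences. Put $\gamma=1/\log(1/\epsilon)$, and apply Lemma 6 with $\omega_k(0)\le\epsilon/2$. All statements about random quantities hold with probability tending to one.

By (5) and (7), $R_r(m)\le p_*+2\epsilon$ and $m\le m_*+\epsilon$. Then (4) gives
$$m\ge m_*-C\epsilon,\qquad\int_0^\infty r\,\psi_m\le3\epsilon.\tag{13}$$
Consider the set
$$\mathcal A=\big\{x:\ |\langle u,x\rangle|>\gamma,\ \ f_{\mathbf W}(x)\ne\mathrm{sgn}\langle u,x\rangle\big\}.$$
Given $(\mathbf W,\mu)$, membership in $\mathcal A$ is a function of $T_1$.

*Population mass.* Under the mixture with mean parameter $mu$, the mass of $\mathcal A$ is
$$\int_\gamma^\infty r(s)\big(\varphi(s-m)+\varphi(s+m)\big)ds=\int_\gamma^\infty r(s)\psi_m(s)\coth(ms)\,ds\le\frac{C\epsilon}\gamma.$$
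Since $\|\mu-mu\|\le\sqrt\lambda$, the Neyman-Pearson lemma bounds its mass under the true mixture by
$$\mathsf Q\big(\mathsf Q^{-1}(C\epsilon/\gamma)-\sqrt\lambda\big)\le\epsilon\,e^{C/\sqrt\gamma}.$$

*Training mass.* By (6), $\langle u,\hat v\rangle=m/m_*+o_P(1)$, so (13) gives $\|u-\hat v\|^2\le C\epsilon$. The standard bound on the largest singular value of a Gaussian matrix gives $\|\frac1n\sum_iV_iV_i^\intercal\|_{\mathrm{op}}\le C$. Hence at most a fraction $C\epsilon/\gamma^2\le C\gamma$ of the samples have $|\langle u-\hat v,V_i\rangle|\ge\gamma$. By Example 1, at most a fraction $2\gamma$ have $|\langle\hat v,V_i\rangle|\le2\gamma$.

Every other sample either lies in $\mathcal A$ or satisfies $f_{\mathbf W}(X_i)=\mathrm{sgn}\langle\hat v,X_i\rangle$. The latter classifier has empirical risk $t_*+o_P(1)$. So $\mathcal A$ contains a fraction at least $|\mathcal L_{\mathsf E}-t_*|-C\gamma$ of the training inputs.

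*Conclusion.* Let $x_n$ and $y_n$ be the expected training and population masses of $\mathcal A$. For large $n$, we have $x_n\ge\mathbb E|\mathcal L_{\mathsf E}-t_*|-C\gamma$ and $y_n\le\epsilon e^{C/\sqrt\gamma}$. Data processing and convexity give
$$\mathsf D_1\ge\mathsf d(x_n\|y_n)\ge x_n\log\frac1{y_n}-\log2\ge\frac{\mathbb E|\mathcal L_{\mathsf E}-t_*|}\gamma-\frac C{\sqrt\gamma}.$$
This is the bound on $\mathbb E|\mathcal L_{\mathsf E}-t_*|$. The bound on $\mathsf{gen}$ follows because $|\mathbb E\mathcal L_{\mathsf P}-p_*|\le2\epsilon$ for large $n$. ∎

### E. Proof of Theorem 5

Theorem 4 gives the lower bound. Since $\mathsf D_1\le\mathsf D_0$, it remains to construct an algorithm with small $\mathsf D_0$. Fix $\mu$, and put
$$\Delta=|t-t_*|,\qquad\epsilon'=\frac\epsilon{1-2p_*},\qquad K=\lceil\Delta n/\epsilon'\rceil.$$

**The algorithm.** Draw a uniform unit vector $\xi$ independently of the data. Partition $[0,\infty)$ into $K$ intervals of equal half-normal probability. The *cell* of an input $x$ is the interval that contains $|\langle\xi,x\rangle|$.

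Call a training sample *eligible* if it is alone in its cell and $\mathrm{sgn}\langle\bar V,\cdot\rangle$ classifies it correctly when $t>t_*$, or incorrectly when $t<t_*$. Choose $\lfloor\Delta n\rfloor$ eligible samples uniformly, and let $H$ be the set of their cells. If there are too few, let $H=\emptyset$.

Output $\mathrm{sgn}\langle\bar V,x\rangle$, with the sign reversed when the cell of $x$ belongs to $H$. This classifier has a linear first layer of width two, followed by $O(n)$ threshold units.

**The risks.** Given $\xi$, the cells of the samples are i.i.d. By data processing for the $\chi^2$-divergence, two samples share a cell with probability at most $e^{\langle\xi,\mu\rangle^2}/K\le e^\lambda/K$. By the bounded differences inequality, the fraction of samples that are not alone is at most $e^\lambda\epsilon'/\Delta+o_P(1)$.

By Example 1, the fraction of samples with the required classification tends to $\Delta+1-t$ if $t>t_*$, and to $\Delta+t$ otherwise. For small $\epsilon$, there are thus enough eligible samples with probability tending to one. Exactly the chosen training predictions are reversed, so $\mathcal L_{\mathsf E}\to t$.

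For a test sample, the conditional law of $(\langle\hat v,V\rangle,\langle\xi,V\rangle)$ tends to $\mathcal N(m_*,1)\otimes\mathcal N(0,1)$ in total variation. Since $|H|/K\to\epsilon'$,
$$\mathcal L_{\mathsf P}\to p_*(1-\epsilon')+(1-p_*)\epsilon'=p_*+\epsilon.$$
The argument for (12) applies, and gives $\mathsf D_L\to\mathsf d(t\|p_*+\epsilon)$.

**The information.** Let $\gamma=1/\log(1/\epsilon)$ and $j=\lfloor(1-\gamma)n\rfloor$, and let $D_j$ denote the first $j$ samples. The parameters are a function of $(\bar V,\xi,H)$. The samples are independent and the algorithm is permutation invariant, so
$$j\,\mathsf D_0\le\mathsf I(D_j;\bar V,\xi)+\mathsf I(D_j;H|\bar V,\xi)\le\frac d2\log\frac n{n-j}+\log\Big(1+\binom K{\lfloor\Delta n\rfloor}\Big).$$
Using $\binom Ks\le(eK/s)^s$, we conclude that
$$\limsup_n\mathsf D_0\le\frac1{1-\gamma}\Big(\frac\alpha2\log\frac1\gamma+\Delta\log\frac e{\epsilon'}\Big)=\Delta\log\frac1\epsilon+O\Big(\log\log\frac1\epsilon\Big).\qquad∎$$
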